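# The geometric politician on its own: a $\kappa^{2/3}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric politician of Bubeck and Lee improves each query of a first-order method by a line search toward the center of an intersection of balls. We determine how fast it converges when it is run alone. We use the center of gravity or the center of the John ellipsoid, and we assume that the strong convexity parameter is known. For large condition number $\kappa$, relative accuracy $\varepsilon\le 1/\kappa$ and sufficiently large dimension, the worst-case number of iterations is $\Theta(\kappa^{2/3}\log(1/\varepsilon))$. The politician alone is thus polynomially faster than gradient descent and polynomially slower than accelerated methods. The upper bound also holds when the politician is combined with any exact line search method, such as BFGS.

## 1 Introduction

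In black-box minimization of a strongly convex function, every gradient confines the minimizer to a ball. The *geometric politician* of Bubeck and Lee [2016] remembers all these balls. When a first-order method proposes a query, the politician replaces it by the best point on the line joining it to the center of their intersection. We ask how much speed comes from the politician itself.

Let $f:\mathbb R^n\to\mathbb R$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient. Throughout, the politician is given $\alpha$, so its rule for lowering this parameter is never triggered. We rescale $f$ so that $\alpha=1$ and $\beta=\kappa$. Given points $y_1,\dots,y_k$ with gradients $g_i=\nabla f(y_i)$, set

$$q_i(x)=f(y_i)+\langle g_i,x-y_i\rangle+\tfrac12|x-y_i|^2,\qquad D_k(x)=\min_{i\le k}f(y_i)-\max_{i\le k}q_i(x).$$

Since $q_i\le f$, the minimizer lies in $R_k=\{D_k\ge0\}$, an intersection of $k$ balls. We call $D_k$ the *depth*, write $h_k$ for its maximum, and call its maximizer $p_k$ the *deepest point*. The center $c_k$ is the center of gravity of $R_k$, the center of its John ellipsoid (the inscribed ellipsoid of largest volume), or $p_k$. This choice is fixed for the whole run.

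**Definition 1.** A *line search method* $M$ proposes the minimizer $x_{k+1}$ of $f$ on some closed convex set containing $y_k$. The algorithm $M+$ then lets $y_{k+1}$ minimize $f$ on $\{tx_{k+1}+(1-t)c_k:t\in\mathbb R\}$. When $x_{k+1}=y_k$ for all $k$, the algorithm is denoted $\emptyset+$.

Steepest descent (SD), nonlinear conjugate gradient and BFGS fit this definition when their line searches are exact. For the first two centers, Bubeck and Lee prove that SD+ has rate $1-1/\Theta(\min(n\log\kappa,\kappa))$, and they ask whether $\kappa$ can be replaced by $\sqrt\kappa$. The term $\kappa$ in their proof comes from the steepest descent step. They study BFGS+ and $\emptyset+$ experimentally, and find $\emptyset+$ slow on smooth problems.

Our main result is an example showing that the politician alone does not reach the accelerated rate. Write $\Delta_k=f(y_k)-\min f$.

**Theorem 1.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$, $T\ge1$ and $n\ge\kappa^6T$, and fix one of the three centers. Then there are a $C^\infty$ function $f$ with $\mathrm I\preceq\nabla^2f\preceq\kappa\mathrm I$ and a starting point $y_1$ for which $\emptyset+$ satisfies*

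$$\Delta_k\ge\frac1{23}\exp\Big(-\frac{Ck}{\kappa^{2/3}}\Big)\Delta_1\qquad\text{for all }k\le T.$$

The exponent $2/3$ is the true one, even though $\emptyset+$ has no gradient step.

**Theorem 2.** *For every line search method $M$, each of the three centers, and all $k\le n/2$, the algorithm $M+$ satisfies*

$$\Delta_k\le2\kappa^2\exp\Big(-\frac{k}{1400\,\kappa^{2/3}}\Big)\Delta_1 .$$

*For the deepest point this holds for all $k$. For the other two centers, in every dimension, relative accuracy $\varepsilon\in(0,1)$ is reached in $O(L\min(n,\kappa^{2/3}L))$ iterations, where $L=\log(2\kappa/\varepsilon)$.*

The closest earlier algorithms are geometric descent [Bubeck, Lee and Singh, 2015] and optimal quadratic averaging [Drusvyatskiy, Fazel and Roy, 2018], whose full-memory version uses the deepest point. Both take a gradient step before each line search and attain the rate $1-1/\sqrt\kappa$. The bundle method of Teo et al. [2010] queries $p_k$ directly. Franc and Sonnenburg [2009] add a line search toward $p_k$, but take the next cut at a shifted point. Zhang, Saha and Vishwanathan [2010] prove lower bounds for such methods on nonsmooth problems.

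General oracle lower bounds [Nemirovski and Yudin, 1983; Obozov and Gasnikov, 2026] cannot exceed order $\sqrt\kappa\log(1/\varepsilon)$, so Theorem 1 requires an example built for this algorithm. We prescribe a trajectory and then apply the interpolation theorem of Taylor, Hendrickx and Glineur [2017]. Kuruzov, Dorofeev and Gasnikov [2026] use prescribed trajectories to obtain lower bounds for certain subspace methods. To our knowledge, neither an upper bound with exponent below $1$ nor a lower bound with exponent above $1/2$ was known for $\emptyset+$ with these centers.

The example works as follows. Let $J\approx\kappa^{1/3}$. The gradient has norm about $\sqrt\kappa$ and is almost orthogonal to the direction of the center, so the line searches are very short. The gradient takes $J$ iterations to turn by a right angle. During each turn the cuts push the center up one step of a staircase, and $J$ turns are needed to reduce the error by a constant factor.

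Section 2 compares the three centers, Section 3 describes the staircase, and Section 4 proves Theorem 1. Theorem 2 is proved in the appendix.

## 2 Deepest point

We first show that the three centers are close when $k\ll n$. The argument uses only that $D_k$ is a constant minus a maximum of $k$ quadratics with Hessian $\mathrm I$. We may therefore apply it before $f$ has been constructed.

**Proposition 1.** *Let $k<n$ and $h_k>0$. Then $c_k$ lies in the affine hull of the centers of the $k$ balls, and*

$$D_k(c_k)\ge\frac{n-k}{n+k}\,h_k,\qquad |c_k-p_k|^2\le\frac{4k}{n}\,h_k .$$

**Proof.** We drop the subscript $k$. Reflection in the affine hull preserves $D$, so it fixes $c$ and $p$. Since $D$ is $1$-strongly concave, $|c-p|^2\le2(h-D(c))$. It thus suffices to prove the first inequality, which is trivial for $c=p$.

Identify a $k$-dimensional affine subspace containing the hull with $\mathbb R^k\times\{0\}$. Then $D(v,w)=D(v)-|w|^2/2$. Put $d=(n-k)/2$. We must show $D(c)\ge hd/(d+k)$.

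*Center of gravity.* For a uniform point of $R$, the component $v$ has density proportional to $D(v)^d$ on $\{D>0\}$. For $\lambda\in(0,1)$, concavity gives $D(\lambda v+(1-\lambda)p)\ge\lambda D(v)+(1-\lambda)h$. Integrating the $d$-th power and changing variables, we get

$$\lambda^{-k}\ge\mathbb E\Big(\lambda+\frac{(1-\lambda)h}{D(v)}\Big)^d\ge\Big(\lambda+\frac{(1-\lambda)h}{\mathbb ED(v)}\Big)^d .$$

The second step is Jensen's inequality, since $t\mapsto(\lambda+a/t)^d$ is log-convex for $a>0$. Letting $\lambda\to1$ gives $k\ge d(h/\mathbb ED(v)-1)$. Finally $D(c)\ge\mathbb ED(v)$ by concavity.

*John ellipsoid.* By uniqueness and symmetry, the ellipsoid has the form $\{(c+Au,\sqrt{2\tau}\,u'):|u|^2+|u'|^2\le1\}$ with $A\succ0$. A set of this form, for any matrix $A$, lies in $R$ exactly when

$$D(c+Au)\ge\tau(1-|u|^2)\qquad\text{for all }|u|\le1. \tag{1}$$

Its log-volume is $\log|\det A|+d\log\tau$ plus a constant. The triples $(c,A,\tau)$ satisfying (1) form a convex set containing $(p,0,h)$. Differentiating the log-volume from the optimum toward this triple gives $-k+d(h-\tau)/\tau\le0$. Hence $D(c)\ge\tau\ge hd/(d+k)$. ∎

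## 3 Staircase

We define a curve $\zeta$, which the center will follow, and a curve $\nu$ of normals to the cuts that push it. First $\zeta$ moves straight from $0$ to $8e_1$ while $\nu=8e_1$. Then come steps $m=1,2,\dots$

During step $m$, the first $m-1$ coordinates of $\zeta$ equal $8$ and those after $m+1$ vanish. The vector $\nu$ is supported on coordinates $m$ and $m+1$. In these two coordinates the step consists of three edges, each parametrized by $\theta\in[0,1]$:

| Edge | $\zeta$ | $\nu$ | $\langle\nu,d\zeta/d\theta\rangle$ |
|---|---|---|---|
| 1 | $(8+\theta,\ 2\theta)$ | $(8+\theta,\ 2\theta)$ | $8+5\theta$ |
| 2 | $(9-\theta,\ 2+5\theta)$ | $(9-\theta,\ 2+5\theta)$ | $1+26\theta$ |
| 3 | $(8,\ 7+\theta)$ | $(8-8\theta,\ 7+\theta)$ | $7+\theta$ |

The overshoot to $9$ pulls the iterates away from a cut to which the center later returns. This is what makes a smooth interpolation possible.

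The last column is at least $1$, and its three integrals sum to $32$. We reparametrize both curves so that $\langle\nu,\zeta'\rangle=32$ almost everywhere. The initial segment then occupies the time interval $[0,2]$, and step $m$ occupies $[m+1,m+2]$. Both curves are Lipschitz with absolute constants, their entries lie in $[0,9]$, and $\nu(m+1)=8e_m$. Put

$$\psi(\sigma,\tau)=\tfrac1{32}\langle\nu(\sigma),\zeta(\sigma)-\zeta(\tau)\rangle .$$

**Lemma 1.**

(a) *$\psi(\sigma,\tau)=\sigma-\tau+O((\sigma-\tau)^2)$.*

(b) *$\psi(\sigma,\cdot)$ is nonincreasing on $[0,\sigma]$ and nonpositive on $[\sigma,\infty)$.*

(c) *$\zeta(\tau)$ is a combination, with coefficients in $[0,1]$, of vectors $\nu(\sigma)$ with $\psi(\sigma,\tau)=0$, where $\sigma$ is either $\tau$ or an integer in $[2,\tau]$.*

**Proof.** For (a), write $32\psi(\sigma,\tau)=\int_\tau^\sigma\langle\nu(\sigma),\zeta'(t)\rangle\,dt$ and replace $\nu(\sigma)$ by $\nu(t)$.

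Parts (b) and (c) are immediate on the initial segment. For (b), let $\sigma$ lie in step $m$. Only coordinates $m$ and $m+1$ matter, and $\nu(\sigma)\ge0$. Before the step, the first of these coordinates of $\zeta$ is nondecreasing and the second is zero. After the step they are $(8,z)$ with $z\ge8$.

Within the step, $\nu(\sigma)$ has nonnegative inner product with all three edge directions $(1,2)$, $(-1,5)$, $(0,1)$, except possibly with the second when $\sigma$ is on edge 1. In that case it suffices to check the vertex $(8,7)$, where $\langle\nu(\sigma),(8,7)-\zeta(\sigma)\rangle=\theta(6-5\theta)\ge0$.

For (c), during step $m$ we have $\zeta=\nu+\sum_{l<m}8e_l$, with the additional term $\theta\cdot8e_m$ on edge 3. Each vector $8e_l$ used here equals $\nu(l+1)$, and the corresponding coordinate of $\zeta(\tau)$ equals $8$. Thus $\psi(l+1,\tau)=0$. ∎

## 4 Hard function

We will specify the points $y_i$ and the quadratics $q_i$, and recover $f$ from the next lemma. Note that $\nabla q_i-\nabla q_j$ is a constant vector.

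**Lemma 2.** *Consider finitely many points $y_i$ and quadratics $q_i$ with Hessian $\mathrm I$, such that*

$$\Gamma_{ij}:=q_j(y_j)-q_i(y_j)>\frac{|\nabla q_i-\nabla q_j|^2}{2(\kappa-1)}\qquad\text{for all }i\ne j. \tag{2}$$

*Then some $C^\infty$ function $f$ with $\mathrm I\preceq\nabla^2f\preceq\kappa\mathrm I$ coincides with $q_i$ near $y_i$ for every $i$.*

**Proof.** By Taylor, Hendrickx and Glineur [2017], finitely many points $x_i$, values $\varphi_i$ and gradients $a_i$ come from a convex function with $B$-Lipschitz gradient if and only if

$$\varphi_j\ge\varphi_i+\langle a_i,x_j-x_i\rangle+\frac{|a_i-a_j|^2}{2B}\qquad\text{for all }i,j.$$

Surround each $y_i$ by a small simplex, and give its vertices the values and the gradient of the affine function $\ell_i=q_i-|\cdot|^2/2$. Since (2) is strict, the condition holds with $B=\kappa-1$. By convexity, the interpolant equals $\ell_i$ on the $i$-th simplex. Convolve it with a smooth symmetric probability density of small support, and add $|\cdot|^2/2$. ∎

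The trajectory consists of stages at geometrically decreasing scales. We build one stage for the deepest point, adapt it to nearby centers, and then chain the stages.

### 4.1 One stage

Let $\gamma\le1/27$ be a small absolute constant and let $J$ be a large integer. Put $N=J^2$ and $\delta=\gamma/\sqrt J$. A stage uses a block of coordinates $x=(s,z)\in\mathbb R\times\mathbb R^J$. Let $e$ be the unit vector along $s$, and let $u=(0,\mathbf 1/\sqrt J)$.

The stage has $N+2$ points, indexed by $k=-1,0,\dots,N$, and quadratics $q_k=|x|^2/2+\ell_k$ with $\ell_k$ affine. The planned deepest points are

$$p_{-1}=2e,\qquad p_k=(0,\delta\zeta(k/J))\quad(0\le k\le N).$$

In particular $|p_k|\le9\gamma$ for $k\ge0$. The first two cuts will hold the deepest point on the hyperplane $s=0$:

$$y_{-1}=-e+6u,\quad\ell_{-1}=-2s,\qquad y_0=\tfrac13y_{-1}+\tfrac23p_{-1}=e+2u,\quad\ell_0=3s .$$

Let $s_0=1$. For $1\le k\le N$, define

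$$\frac1{s_k}=2+\frac{k-1}N,\qquad y_k=\frac{s_k}{s_{k-1}}\,y_{k-1}+\Big(1-\frac{s_k}{s_{k-1}}\Big)p_{k-1}. \tag{3}$$

The $s$-coordinate of $y_k$ is then $s_k\in[1/3,1/2]$. The remaining cuts are

$$\ell_k=A_kw_k-B_ks,\qquad w_k(x)=\frac J{32}\big\langle\nu(k/J),\,\zeta(k/J)-z/\delta\big\rangle ,$$

so that $w_i(p_l)=J\psi(i/J,l/J)$ for $l\ge0$. The numbers $A_k,B_k$ are determined by

$$\ell_k(y_k)=1+2s_k,\qquad\langle\nabla q_k(y_k),\,p_{k-1}-y_k\rangle=0. \tag{4}$$

The second equation is the optimality condition of the line search. It also holds for $k=0$, because $\langle4e+2u,e-2u\rangle=0$. For $k\ge1$ the solution of (4) is

$$A_k=\frac{v_k}{w_k(p_{k-1})},\qquad B_k=\frac{A_kw_k(y_k)-1-2s_k}{s_k},\qquad v_k=1+2s_k+\langle y_k,y_k-p_{k-1}\rangle .$$

We record some estimates, with constants independent of $\gamma$ and $J$. Since $|p_{k-1}|\le1/3\le|y_k|\le\sqrt5$, we have $5/3\le v_k=O(1)$. Lemma 1(a) gives $w_k(p_{k-1})=1+O(1/J)$. At $y_k$ the entries of $z/\delta$ lie in $[0,2/\gamma]$, and $\nu$ has at most two nonzero entries, so $w_k(y_k)=O(J/\gamma)$. Hence, for large $J$,

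$$1\le A_k=O(1),\qquad B_k=O(J/\gamma). \tag{5}$$

For $k\ge2$ the coefficient of $p_{k-1}$ in (3) is at most $1/N$. Since $\zeta$ and $\nu$ are Lipschitz, passing from $k-1$ to $k$ changes $v_k$ and $A_k$ by $O(1/J)$, and changes $w_k(y_k)$ and $B_k$ by $O(1/\gamma)$. It follows that

$$|\nabla\ell_k|=O(J^{3/2}/\gamma)\quad(k\ge-1),\qquad|\nabla\ell_k-\nabla\ell_{k-1}|=O(J^{1/2}/\gamma)\quad(k\ge2). \tag{6}$$

**Lemma 3.** *If $\gamma$ is small enough, $p_k$ minimizes $\max_{i\le k}q_i$. For $k\ge0$ the minimum is $|p_k|^2/2$.*

**Proof.** The case $k=-1$ is clear, so let $k\ge0$. At $p_k$ the cuts $\ell_{-1}$ and $\ell_0$ vanish, and the cuts $\ell_1,\dots,\ell_k$ are nonpositive by Lemma 1(b). It suffices to write $-p_k$ as a convex combination of gradients of cuts that vanish at $p_k$.

Lemma 1(c) gives $\zeta(k/J)=\sum_i\mu_i\nu(i/J)$. This sum has at most $J$ terms, each with $1\le i\le k$, $\mu_i\in[0,1]$ and $\ell_i(p_k)=0$. The weights

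$$\lambda_i=\frac{32\mu_i\delta^2}{A_iJ}\le\frac{32\gamma^2}{J^2}$$

produce the required $z$-component. The weights of the first two cuts must then satisfy

$$\lambda_{-1}+\lambda_0=1-\sum_{i\ge1}\lambda_i=1-O(\gamma^2),\qquad3\lambda_0-2\lambda_{-1}=\sum_{i\ge1}\lambda_iB_i=O(\gamma).$$

The solution is $(\lambda_{-1},\lambda_0)=(3/5,2/5)+O(\gamma)$, which is positive. ∎

**Lemma 4.** *For $i\ne j$, let $m_{ij}=\min(|i-j|,J)$ if $i,j\ge1$, and $m_{ij}=J$ otherwise. With $\gamma$ fixed,*

$$\Gamma_{ij}=\Omega(m_{ij}^2/J^2),\qquad|\nabla q_i-\nabla q_j|^2=O(Jm_{ij}^2).$$

**Proof.** The second estimate follows from (6). For the first, let $E_i=1+2s-\ell_i$. For $j\ge0$ we have $\Gamma_{ij}=E_i(y_j)$, and for $i\ge0$ we have $E_i(y_i)=0$. Since $E_i$ is affine, (3) gives

$$\frac{E_i(y_{l+1})}{s_{l+1}}-\frac{E_i(y_l)}{s_l}=\omega_lE_i(p_l),\qquad\omega_0=1,\quad\omega_l=\frac1N\ \ (l\ge1).$$

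Let $i\ge1$ and $j\ge0$. Summing, we obtain

$$\Gamma_{ij}=s_j\sum_{l=i}^{j-1}\omega_lE_i(p_l)\quad(j>i),\qquad\Gamma_{ij}=-s_j\sum_{l=j}^{i-1}\omega_lE_i(p_l)\quad(j<i), \tag{7}$$

where $E_i(p_l)=1-A_iw_i(p_l)$.

For $l\ge i$, Lemma 1(b) gives $E_i(p_l)\ge1+|w_i(p_l)|$. For $l<i$ it gives $A_iw_i(p_l)\ge A_iw_i(p_{i-1})=v_i\ge5/3$, and so

$$-E_i(p_l)\ge\max\big(\tfrac23,\ \tfrac25w_i(p_l)\big).$$

Thus every term of (7) contributes positively. By Lemma 1(a), $|w_i(p_l)|\ge|i-l|/2$ whenever $|i-l|\le\eta J$, for an absolute constant $\eta>0$. Keeping only these terms proves the claim for $j\ge1$. For $j=0$, the term $l=0$ gives $\Gamma_{i0}\ge2/3$.

Next, $\Gamma_{0j}=1-s_j\ge1/2$ for $j\ge1$, and $\Gamma_{-1,j}=1+4s_j$ for $j\ge0$. Also $\Gamma_{0,-1}=5$.

It remains to treat $i\ge1$ and $j=-1$. Both $\nu$ and the $z$-component of $y_i$ are nonnegative, so $w_i(y_i)\le w_i(0)$ and $B_i\le3A_iw_i(0)$. Therefore

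$$\ell_i(y_{-1})=A_iw_i(y_{-1})+B_i\le\frac{A_iJ}{32}\Big\langle\nu(i/J),\,4\zeta(i/J)-\frac6\gamma\mathbf 1\Big\rangle\le0 .$$

Since $\ell_{-1}(y_{-1})=2$, we get $\Gamma_{i,-1}\ge2$. ∎

By Lemma 4, condition (2) holds within a stage once $\kappa$ is a large enough multiple of $J^3$. The stage lasts about $J^2$ iterations, which gives the exponent $2/3$.

### 4.2 Nearby centers

View the block as a subspace of $\mathbb R^n$, with the cuts depending only on its coordinates. Suppose that after step $k$ we are given a point $c_k\in\mathbb R^n$ with

$$|c_k-p_k|\le J^{-8}. \tag{8}$$

We keep $p_k$, $w_k$, $s_k$, $y_{-1}$ and $\ell_{-1}$ unchanged. We replace $p_{k-1}$ by $c_{k-1}$ in the definition of $y_k$ and in (4). For $k=0$ we take $\ell_0=Ks$, with $K$ chosen to satisfy the second equation of (4). Step $k$ then depends only on centers that have already been given.

The errors do not accumulate. Each $y_k$ is a fixed convex combination of $y_{-1}$ and earlier centers, so it moves by at most $J^{-8}$. In particular $K=3+O(J^{-8})$.

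For $k\ge1$, the unperturbed system (4) reads

$$\begin{pmatrix}w_k(y_k)&-s_k\\ w_k(p_{k-1})&0\end{pmatrix}\begin{pmatrix}A_k\\ B_k\end{pmatrix}=\begin{pmatrix}1+2s_k\\ v_k\end{pmatrix}.$$

The inverse matrix and the solution both have norm $O(J)$. The perturbation changes the matrix and the right-hand side by $O(J^{3/2-8})$. So the system remains solvable, and its solution moves by $O(J^{-9/2})$.

Consequently every $\nabla\ell_k$ and every $\Gamma_{ij}$ changes by $O(J^{-3})$, and Lemma 4 remains true for large $J$. Lemma 3 also remains true, with exactly the same points $p_k$. Its proof needs only the form of the cuts, the bounds (5), and that $K$ is close to $3$.

### 4.3 Chaining the stages

**Proof of Theorem 1.** We choose absolute constants in this order: $\gamma$ small, $\rho$ small, $C_1\ge3$ large, $\kappa_0$ large. Let $J=\lfloor(\kappa/C_1)^{1/3}\rfloor$. We use $\lceil T/(N+2)\rceil+1$ stages, each with its own block of coordinates. There are at most $4NT$ points in total, and the blocks fit in $\mathbb R^n$.

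Stage $r=0,1,\dots$ is the construction of Section 4.2 in local units. A local point $x$ stands for $o_r+\rho^rx$, and a local value $t$ stands for $b_r+\rho^{2r}t$. This change of units preserves Hessians and condition (2). The points $c_k$ are the centers that the politician computes from all the data constructed so far.

We take $o_0=0$ and $b_0=0$. We choose $o_{r+1}$ and $b_{r+1}$ so that, in the units of stage $r$, the first point of stage $r+1$ is $c_N$ and has value

$$F=\tfrac12|p_N|^2+\tfrac12\le\tfrac23 .$$

By Proposition 1, the points and centers of a stage have no component in later blocks.

*Earlier quadratics at later points.* Suppose that (8) has held so far, and work in the units of stage $r$. Let $\Pi$ be the projection onto blocks $0,\dots,r$. Let $x$ be an origin, an iterate or a planned deepest point of a later stage. Summing geometric series gives

$$|x-\Pi x|=O(\rho),\qquad|\Pi x-p_N|=O(J^{-8}). \tag{9}$$

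The values of later iterates, and the minima given by Lemma 3 for later stages, are all $F+O(\rho^2)$. On the other hand, $\ell_i(p_N)\le0$ for every cut of stage $r$. By (6) and (9),

$$q_i(x)\le\tfrac12|p_N|^2+O(\rho^2)+O(J^{3/2-8}).$$

Hence $\Gamma_{ij}\ge1/4$ when $i$ belongs to stage $r$ and $j$ to a later stage. For the same reason, the quadratics of stage $r$ are inactive at all later planned points. With Lemma 3, this shows that each planned point is the deepest point of the entire history.

*The centers stay close.* In the units of the current stage, the maximal depth is positive, since all values so far are at least $5/3$. It is at most $|\nabla q_{-1}(y_{-1})|^2/2=45/2$. Proposition 1 gives

$$|c_k-p_k|^2\le\frac{360NT}{n}\le\frac{360J^2}{\kappa^6}\le J^{-16}.$$

Thus (8) holds throughout, by induction.

*Later quadratics at earlier points.* Work again in the units of stage $r$. Let $y_j$ be a point of that stage, and let $q$ be a quadratic of a later stage with origin $o$. We claim that $q(y_j)\le q_j(y_j)-1$.

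We argue by backward induction on $r$. Since $c_N$ is the first point of stage $r+1$, we have $q(c_N)\le F$. This follows from Lemma 4 if $q$ belongs to stage $r+1$, and from the induction hypothesis otherwise. The function $q-|\cdot-o|^2/2$ depends only on a later block, in which both $y_j$ and $c_N$ vanish. Using (9) and $|y_j|\le7$, we get

$$q(y_j)\le F+\tfrac12|y_j-\Pi o|^2\le\tfrac12|y_j|^2+\tfrac12+O(\gamma).$$

The claim follows because $q_j(y_j)\ge|y_j|^2/2+5/3$.

*Conclusion.* For two quadratics from different stages, (6) shows that the gradients differ by $O(J^{3/2})$ in the units of the earlier stage. Together with Lemma 4 and the two estimates above, this gives (2) for all pairs once $C_1$ is large. Let $f$ be the function given by Lemma 2.

Each constructed point after the first lies on the line through the preceding point and center, and the gradient of $f$ there is orthogonal to this line. Within a stage this is (4). At the first point of a stage it holds because the gradient lies in the new block. By strict convexity and induction, the constructed sequence is the run of $\emptyset+$ on $f$.

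Now number the iterates from $1$. For $k\le T$, the $k$-th iterate lies in a stage $r\le k/N$ that is not the last. In the units of that stage its value is at least $5/3$, while $\min f\le F\le2/3$. Hence $\Delta_k\ge\rho^{2k/N}$. Since $\Delta_1\le h_1=45/2$ and $N=\Omega(\kappa^{2/3})$, the theorem follows. ∎

## 5 Discussion

In large dimension, the politician lowers the exponent of $\kappa$ to at most $2/3$ for every exact line search method. Theorem 1 shows that no better exponent holds for this whole class. Any proof of the rate $1-\Omega(1/\sqrt\kappa)$ for SD+ or BFGS+ must therefore use the directions that the method proposes. The results have three restrictions:

- The centers are those of Theorem 1 of Bubeck and Lee [2016], computed in $\mathbb R^n$, and the deepest point. We do not treat the volumetric center used in their experiments, or centers computed within the span of the gradients.
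- The strong convexity parameter is known. The proof of Theorem 2 uses $\Delta_k\le h_k$, which can fail when the parameter is overestimated.
- The two bounds match when the dimension is large compared with the number of iterations. We have not optimized the condition $n\ge\kappa^6T$, but some condition is necessary because of the term $n$ in Theorem 2.

Two questions remain open:

- What is the exponent of BFGS+? Our example does not control the quasi-Newton direction.
- What is the exponent of $\emptyset+$ with the volumetric center? That center also responds to inactive cuts, of which the staircase produces many.

## A Convergence of $M+$

We assume that the minimizer has not been reached, so that $h_k>0$. Let $V_k$ be the volume of $R_k$ when $c_k$ is the center of gravity, and the volume of the John ellipsoid when $c_k$ is its center. The quantities $f(y_k)$, $D_k$, $h_k$ and $V_k$ are nonincreasing in $k$. We first show that the center cannot move far unless the volume drops.

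**Lemma 5.** *For these two centers and $i\le j\le n/2$,*

$$|c_i-c_j|^2\le\frac{16h_i}n\Big(1+\log\frac{V_i}{V_j}\Big).$$

*For the deepest point, $|p_i-p_j|^2\le2(h_i-h_j)$ for all $i\le j$.*

**Proof.** The last claim follows from $h_j\le D_i(p_j)\le h_i-|p_i-p_j|^2/2$.

For the first claim, use the coordinates $(v,w)$ from the proof of Proposition 1 with $k=j$. They serve for both $R_i$ and $R_j$, and $d=(n-j)/2\ge n/4$. Write $D=D_i$, $h=h_i$ and $c_j-c_i=r\xi$ with $r\ge0$ and $|\xi|=1$.

*Center of gravity.* The function $t\mapsto t/h-\log t$ is convex and nonincreasing on $(0,h]$. So $D/h-\log D$ is convex, and $-d\log D$ is $(d/h)$-strongly convex.

If $U$ is $a$-strongly convex, every unit linear functional has variance at most $1/a$ under the density proportional to $e^{-U}$ [Brascamp and Lieb, 1976]. Applying this to all exponential tilts of $D^d$ gives $\mathbb E\,e^{t\langle\xi,x-c_i\rangle}\le e^{t^2h/(2d)}$ for $x$ uniform in $R_i$. By Jensen's inequality on $R_j$, the left side is at least $(V_j/V_i)e^{tr}$. Taking $t=rd/h$ yields $r^2\le(2h/d)\log(V_i/V_j)$.

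*John ellipsoid.* Let $(c_i,A,\tau)$ and $(c_j,A',\tau')$ describe the two ellipsoids. Both triples satisfy (1) for $D$, and $\tau\le h$. Since $R_i$ lies in a ball of radius $\sqrt{2h}$, we have $0\preceq A,A'\preceq\sqrt{2h}\,\mathrm I$. Thus $b=(A'-A)\xi$ satisfies $|b|^2\le2h$.

Let $(c_\lambda,A_\lambda,\tau_\lambda)$ be the convex combination with weight $\lambda$ on the second triple, and put $\mu=\lambda(1-\lambda)/2$. For $|u|\le1$, strong concavity gives

$$D(c_\lambda+A_\lambda u)\ge\tau_\lambda(1-|u|^2)+\mu(r+\langle b,u\rangle)^2\ge\tau_\lambda+\frac{\mu r^2}2-\tau_\lambda|u|^2-\mu\langle b,u\rangle^2 .$$

Replace $u$ by $Su$, where $S=(\mathrm I+\mu bb^\top/\tau_\lambda)^{-1/2}$. This shows that $(c_\lambda,A_\lambda S,\tau_\lambda+\mu r^2/2)$ satisfies (1), so its log-volume has nonpositive derivative at $\lambda=0$. Since $\log\det A_\lambda+d\log\tau_\lambda$ is concave in $\lambda$, we obtain

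$$\log\frac{V_j}{V_i}+\frac{dr^2-|b|^2}{4\tau}\le0 .$$

Hence $dr^2\le4h\log(V_i/V_j)+2h$. ∎

We now combine this lemma with the fact that the gradient changes slowly whenever exact line searches make little progress. The two are compared by summation by parts on blocks, in the spirit of Young [1936].

**Proof of Theorem 2.** Convexity and smoothness give

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\kappa}|\nabla f(y)-\nabla f(x)|^2 .$$

The inner product is nonnegative if $x$ minimizes $f$ on a convex set containing $y$. Applying this to the two halves of an iteration, and to the global minimizer, we get

$$|g_k-g_{k-1}|^2\le4\kappa(\Delta_{k-1}-\Delta_k),\qquad|g_k|^2\le2\kappa\Delta_k . \tag{10}$$

Also $\Delta_k\le h_k$, because $q_i\le f$. The politician's line search gives $\langle g_k,c_{k-1}-y_k\rangle=0$. Hence, by Proposition 1, for $2\le k\le n/2$,

$$\langle g_k,c_{k-1}-c_k\rangle=\langle g_k,y_k-c_k\rangle\ge f(y_k)-q_k(c_k)\ge D_k(c_k)\ge h_k/3 . \tag{11}$$

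Consider first the center of gravity and the John center. Let $J=\lceil25\kappa^{1/3}\rceil$, and take a window of indices $[a,a+J^2]\subset[1,n/2]$. We claim that over this window either $h_k$ is at least halved or $\log V_k$ decreases by at least $n$.

Suppose not, and put $h=h_a$. Split the window into $J$ blocks of length $J$. For a block $I=[i,j]$, let

$$\Lambda_I=\frac{1+\log(V_i/V_j)}n,\qquad\delta_I=\Delta_i-\Delta_j .$$

Then $\sum_I\Lambda_I\le2$ and $\sum_I\delta_I\le h$. Lemma 5 gives $|c_k-c_j|\le4\sqrt{h\Lambda_I}$ for $k\in I$. Summation by parts, (10) and the Cauchy–Schwarz inequality yield

$$
\begin{aligned}
\sum_{k=i+1}^j\langle g_k,c_{k-1}-c_k\rangle&=\langle g_i,c_i-c_j\rangle+\sum_{k=i+1}^j\langle g_k-g_{k-1},c_{k-1}-c_j\rangle\\
&\le4\sqrt{h\Lambda_I}\,\big(\sqrt{2\kappa h}+\sqrt{4\kappa J\delta_I}\big).
\end{aligned}
$$

Sum over the blocks, using (11) on the left and Cauchy–Schwarz on the right. This gives

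$$\frac{J^2h}6\le(8+8\sqrt2)\,h\sqrt{\kappa J}\le20h\sqrt{\kappa J}.$$

So $J^3\le14400\kappa$, contrary to the choice of $J$. The claim follows.

We have $h_1=|g_1|^2/2\le\kappa\Delta_1$, and $R_1$ is a ball of radius $\sqrt{2h_1}$. Moreover $R_k$ contains $\{f\le f(y_k)\}$, which contains a ball of radius $\sqrt{2\Delta_k/\kappa}$. Therefore

$$\frac{\Delta_k}{\Delta_1}\le\min\Big(\kappa\frac{h_k}{h_1},\ \kappa^2\Big(\frac{V_k}{V_1}\Big)^{2/n}\Big). \tag{12}$$

Among the $W=\lfloor(k-1)/J^2\rfloor$ consecutive windows in $[1,k]$, either at least $3W/4$ halve the depth or at least $W/4$ lower $\log V$ by $n$. In both cases $\Delta_k\le\kappa^2e^{-W/2}\Delta_1$. The stated bound follows from $W\ge k/J^2-1$ and $J^2\le676\kappa^{2/3}$.

For the deepest point, (11) holds for all $k\ge2$. The same argument with $\Lambda_I=(h_i-h_j)/h$ shows that every window halves the depth, which gives the bound for all $k$.

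It remains to prove the statement for arbitrary dimension. The set $R_{k+1}$ lies in $R_k\cap\{x:\langle g_{k+1},x-c_k\rangle\le0\}$. A cut through the center of gravity retains at most $1-1/e$ of the volume [Grünbaum, 1960]. A cut through the John center retains at most $0.85$ of the volume of the John ellipsoid [Tarasov, Khachiyan and Erlikh, 1988; Khachiyan, 1990]. By (12), $O(nL)$ iterations always suffice. If $n$ exceeds a large multiple of $\kappa^{2/3}L$, the first bound shows that $O(\kappa^{2/3}L)$ iterations suffice. These two cases give the claim. ∎

## References

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

S. Bubeck and Y. T. Lee. Black-box optimization with a politician. arXiv:1602.04847, 2016.

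S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 28, 2018.

V. Franc and S. Sonnenburg. Optimized cutting plane algorithm for large-scale risk minimization. *Journal of Machine Learning Research*, 10, 2009.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

L. G. Khachiyan. An inequality for the volume of inscribed ellipsoids. *Discrete & Computational Geometry*, 5, 1990.

I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

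M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

C. H. Teo, S. V. N. Vishwanathan, A. Smola and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11, 2010.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

X. Zhang, A. Saha and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. *Advances in Neural Information Processing Systems*, 23, 2010.
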